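\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bB}{\mathbf{B}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bN}{\mathbf{N}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cF}{\mathcal{F}}\newcommand{\cI}{\mathcal{I}}\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}\newcommand{\cL}{\mathcal{L}}\newcommand{\cS}{\mathcal{S}}
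\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\title[Restarted block GMRES with normal matrices]{Attainable convergence behavior of restarted block GMRES with normal and unitary matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a normal matrix and one right-hand side, restarted GMRES can never speed up from one cycle to the next [Vecharynski and Langou, SISC 2010]. We show that this restriction disappears in the block setting. If the cycle length $m$ and the block size are both at least two, then every finite, strictly Loewner-decreasing sequence of positive definite matrices is the sequence of residual Gram matrices at the restarts, for some normal matrix and block right-hand side. This fails if either parameter equals one. More generally, we determine how many auxiliary right-hand sides are needed before $q$ columns can follow every such sequence. If every iteration is prescribed, the number is $1$ for normal matrices and $q$ for unitary matrices. If only the restarts are prescribed, it is $\lceil q/m\rceil$ for unitary matrices. For Hermitian matrices no number suffices. We work in exact arithmetic, and the order of the matrices grows with the length of the sequence.
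\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

We study restarted block GMRES with cycle length $m$ for
\begin{equation}\label{eq:AXB}
 A\bX=\bB,
\end{equation}
where $A\in\C^{n\times n}$ is nonsingular and $\bB\in\C^{n\times p}$. Soodhalter \cite{S25} showed how to construct pairs $(A,\bB)$ on which this method follows a prescribed convergence curve, extending the non-block theory of \cite{DTM,VL09}. These constructions impose no structure on $A$. We ask which curves remain attainable when $A$ is normal, unitary or Hermitian.

For $p=1$, normality is a severe restriction: the reduction achieved in one cycle is never better than that achieved in the cycle before \cite{VL10}. Since so much of the theory carries over from scalars to $p\times p$ blocks \cite{KS,S25}, one might expect a block version of this theorem. We prove the opposite. For $m,p\ge2$, every finite, strictly decreasing, positive definite cycle-convergence curve is attained by a normal matrix (Theorem~\ref{thm:main}). This is one case of a classification (Theorem~\ref{thm:table}) which gives, for each of the three classes and each cycle length, the exact number of additional right-hand sides that make all such curves attainable.

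The explanation lies in the mirroring of stagnation. The end of a cycle is mirrored in the iteration for $A^*$, and not in the iteration for $A$. For a normal matrix and $p=1$ the two iterations have the same residual norms. For $p\ge2$ they can differ completely, because near a block Arnoldi breakdown the search space contains directions that are almost invisible in each individual Krylov vector.

\subsubsection*{Notation}
Block vectors with $n$ rows are set in bold capitals, other matrices in plain capitals, and subspaces and index sets in calligraphic letters. We say that a matrix lies in a subspace if all its columns do. The symbols $\succeq$ and $\succ$ refer to the Loewner order, and $\|\cdot\|$ is the $2$-norm. We write $P[\cI]$ for the rows of $P$ with indices in $\cI$.

\subsubsection*{Organization of the paper}
Section~\ref{sec:background} reviews earlier work and states the results. Section~\ref{sec:mirror} derives the restrictions caused by mirroring. The constructions for normal and unitary matrices are in Sections~\ref{sec:normal} and~\ref{sec:unitary}. Section~\ref{sec:conclusions} concludes.

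\section{Restarted block GMRES and admissible convergence}\label{sec:background}

Let $\cK_j(A,\bR)=\range[\bR,A\bR,\dots,A^{j-1}\bR]\subset\C^n$. We start from $\bX_0=0$, so that $\bR_0=\bB$, and we number the iterations consecutively across cycles. The letter $\tau$ always denotes a multiple of $m$. For $t=\tau+j$ with $1\le j\le m$, the residual of restarted block GMRES \cite{SS,SG} is
\begin{equation}\label{eq:gmres}
 \bR_t=(I-\Pi_t)\bR_\tau=(I-\Pi_t)\bR_{t-1},
\end{equation}
where $\Pi_t$ is the orthogonal projector onto the search space $\cS_t=A\cK_j(A,\bR_\tau)$. Note that $A\bR_{t-1}$ lies in $\cS_t$.

We measure convergence by the Gram matrices
\[
 G_t=\bR_t^*\bR_t .
\]
Their Cholesky factors are the normalizing quantities of \cite{KS,S25}. The $G_t$ determine the norm of every linear combination of the residual columns, and $G_{t-1}\succeq G_t$.

\begin{remark}\label{rem:breakdown}
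Suppose that $[\bR_\tau,\dots,A^j\bR_\tau]$ has dependent columns. Multiplying a dependence relation by a suitable power of $A^{-1}$ gives $u\ne0$ with $\bR_\tau u\in\cS_{\tau+j}$, so $\bR_{\tau+j}u=0$. Hence $G_T\succ0$ excludes block Arnoldi breakdown in the first $T$ iterations. On the set of pairs $(A,\bB)$ with $G_T\succ0$, the search spaces therefore have full dimension, and $G_0,\dots,G_T$ depend continuously on $(A,\bB)$.
\end{remark}

\subsection{Attainable curves and earlier work}

\begin{definition}
A \textbf{strictly admissible $q$-curve} is a finite sequence of Hermitian $q\times q$ matrices
\[
 M_0\succ M_1\succ\dots\succ M_L\succ0 .
\]
Let $A$ be nonsingular and let $\bB$ have $p=q+s$ columns, the last $s$ of which we call \textbf{auxiliary}. The pair $(A,\bB)$ attains the curve \textbf{at every iteration} if the leading $q\times q$ block of $G_k$ is $M_k$ for $0\le k\le L$. It attains the curve \textbf{at the restarts} if the same holds with $G_{km}$ in place of $G_k$.
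\end{definition}

Full GMRES can follow any non-increasing curve with any nonzero eigenvalues \cite{GPS}, and each of its curves is also produced by a unitary matrix \cite{GS}. Curves were prescribed for restarted GMRES in \cite{VL09} (at the restarts) and \cite{DTM} (at every iteration), and for full block GMRES in \cite{KS}. By \cite[Section 5.4]{S25}, restarted block GMRES attains every strictly admissible curve at every iteration with $s=0$, provided $A$ is unrestricted.

Structure can reduce this freedom; see \cite{CS} for full GMRES with tridiagonal Toeplitz matrices. The result closest to ours shows that the theorem of \cite{GS} does not survive restarting.

\begin{proposition}[paraphrasing {\cite[Theorem 5]{VL10}}]\label{prop:VL}
If $A$ is normal and $p=1$, then $\|\bR_\tau\|^2\le\|\bR_{\tau-m}\|\,\|\bR_{\tau+m}\|$ for all $\tau\ge m$.
\end{proposition}

\subsection{Statement of the results}

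\begin{theorem}\label{thm:main}
Let $m\ge2$ and $p\ge2$, and let $M_0\succ\dots\succ M_L\succ0$ be a strictly admissible $p$-curve. Then there are a nonsingular normal matrix $A$ and a block $\bB$ with $p$ columns such that restarted block GMRES with cycle length $m$, applied to \eqref{eq:AXB}, runs for $L$ cycles without breakdown and yields
\[
 \bR_{km}^*\bR_{km}=M_k,\qquad k=0,\dots,L.
\]
For any compact set of such curves of the same length, one diagonal matrix $A$ serves for the whole set, and only $\bB$ depends on the curve.
\end{theorem}

\begin{theorem}\label{thm:table}
Fix $m\ge1$, $q\ge1$ and $\kappa\ge1$. For each class of nonsingular complex matrices below, the table gives the least $s$ such that every strictly admissible $q$-curve is attained with $s$ auxiliary columns by some member of the class, of any order.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
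 class & at every iteration & at the restarts\\\hline
 normal & $1$ & $0$ if $m,q\ge2$, otherwise $1$\\
 unitary & $q$ & $\lceil q/m\rceil$\\
 $\|A\|\,\|A^{-1}\|\le\kappa$ & $q$ & $\lceil q/m\rceil$\\
 Hermitian & no such $s$ & no such $s$
\end{tabular}
\end{center}
\end{theorem}

The case $q=1$ restores the theorem of \cite{GS} under restarting. For any cycle length, every finite, strictly decreasing sequence of positive residual norms is produced by a unitary matrix, once a second right-hand side is carried along.

Both constructions first match a curve approximately. The following standard lemma then gives an exact match. We apply it in the real space of $(L+1)$-tuples of Hermitian matrices, in which the strictly admissible curves form an open set.

\begin{lemma}\label{lem:brouwer}
Let $f$ be a continuous map from a closed ball of radius $r$ in a finite-dimensional real normed space into that space, with $\|f(x)-x\|\le r/2$ for all $x$. Then the image of $f$ contains the concentric ball of radius $r/2$.
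\end{lemma}

\begin{proof}
For $y$ in the smaller ball, $x\mapsto y+x-f(x)$ maps the larger ball into itself. It has a fixed point by Brouwer's theorem.
\end{proof}

\section{Constraints from the mirroring of stagnation}\label{sec:mirror}

Throughout this section, $\tau\ge m$ and $1\le j\le m$. For $p=1$ and $j=m$, the next result is inequality (3.6) of \cite{VL10}, which builds on work of Zavorin \cite{Z}.

\begin{proposition}\label{prop:mirror}
We have
\begin{equation}\label{eq:orth}
 \bR_\tau^*\bR_{\tau-j}=G_\tau,\qquad \bR_\tau^*A^i\bR_{\tau-j}=0\quad(1\le i\le j).
\end{equation}
Let $\widehat\bR$ be the residual after $j$ steps of block GMRES for $A^*$ with initial residual $\bR_\tau$, and let $\widehat G=\widehat\bR^*\widehat\bR$. Then
\begin{equation}\label{eq:mirror}
 \begin{bmatrix}G_{\tau-j}&G_\tau\\ G_\tau&\widehat G\end{bmatrix}\succeq0 .
\end{equation}
\end{proposition}

\begin{proof}
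The block $\bR_{\tau-j}$ lies in $\cK_{m-j+1}(A,\bR_{\tau-m})$, so $A^i\bR_{\tau-j}$ lies in $\cS_\tau$ for $1\le i\le j$. So does $\bR_{\tau-j}-\bR_\tau$. Since $\bR_\tau\perp\cS_\tau$, this proves \eqref{eq:orth}. Now $\widehat\bR-\bR_\tau$ lies in $A^*\cK_j(A^*,\bR_\tau)$, which is orthogonal to $\bR_{\tau-j}$ by \eqref{eq:orth}. Thus \eqref{eq:mirror} is the Gram matrix of $[\bR_{\tau-j},\widehat\bR]$.
\end{proof}

\begin{remark}
By \eqref{eq:mirror}, stagnation in a direction $u$ at the end of a cycle forces the iteration for $A^*$ to stagnate in the direction $u$. In \cite[Section 5.1]{S25} this is asserted for the next cycle with $A$ itself, which is false in general. Take $m=1$, $\bB=[e_1,e_2]$ and $A=[e_4,\ e_2+e_3,\ e_1,\ e_3]\in\C^{4\times4}$. Then $\bR_1=[e_1,(e_2-e_3)/2]$, and $\cS_2$ is spanned by $e_4$ and $e_2+e_3-e_1$. The squared norms of the first residual column are $1,1,2/3$.
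\end{remark}

Structure lets us transfer part of \eqref{eq:mirror} from $A^*$ to $A$.

\begin{corollary}\label{cor:constraints}
If $A$ is Hermitian, then
\begin{equation}\label{eq:herm}
 \|\bR_\tau u\|^2\le\|\bR_{\tau-j}u\|\,\|\bR_{\tau+j}u\|\qquad\text{for all }u\in\C^p .
\end{equation}
If $A$ is normal and $G_\tau\succ0$, then
\begin{equation}\label{eq:det}
 \frac{\det(G_\tau-G_{\tau+1})}{\det G_\tau}\le\frac{\det(G_{\tau-1}-G_\tau)}{\det G_{\tau-1}} .
\end{equation}
\end{corollary}

\begin{proof}
In the Hermitian case $\widehat G=G_{\tau+j}$, and \eqref{eq:herm} follows from \eqref{eq:mirror}.

In the normal case take $j=1$. Put $X=\bR_\tau^*A\bR_\tau$ and $Y=\bR_\tau^*A^*A\bR_\tau=\bR_\tau^*AA^*\bR_\tau$. Then $G_\tau-G_{\tau+1}=XY^{-1}X^*$ and $G_\tau-\widehat G=X^*Y^{-1}X$ have the same determinant. Taking a Schur complement in \eqref{eq:mirror} gives
\[
 0\preceq G_\tau-\widehat G\preceq G_\tau-G_\tau G_{\tau-1}^{-1}G_\tau=G_\tau G_{\tau-1}^{-1}(G_{\tau-1}-G_\tau).
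\]
Taking determinants gives \eqref{eq:det}.
\end{proof}

A bound on the condition number also forces a form of mirroring, unless there are enough auxiliary columns.

\begin{lemma}\label{lem:cond}
Let $\|A\|\,\|A^{-1}\|\le\kappa$, $p=q+s$ and $js<q$. Let $\bZ_t$ consist of the first $q$ columns of $\bR_t$, and put $\theta=(2\kappa)^{-j}$. If $\bZ_{\tau-j}^*\bZ_{\tau-j}=(1+\theta^2)I$ and $\bZ_\tau^*\bZ_\tau=I$, then $\|\bZ_{\tau+j}\|^2\ge1/2$.
\end{lemma}

\begin{proof}
Scaling $A$ does not change the residuals, so let $\|A\|=1$. Write $\bZ=\bZ_\tau$. By \eqref{eq:orth}, $\|\bZ_{\tau-j}-\bZ\|=\theta$ and
\[
 \|\bZ^*A^i\bZ\|=\|\bZ^*A^i(\bZ-\bZ_{\tau-j})\|\le\theta\qquad(1\le i\le j).
\]
We claim that for $0\le h\le j$, every vector $v=\sum_{i=0}^hA^i\bZ a_i$ satisfies
\begin{equation}\label{eq:lower}
 \|v\|^2\ge\tfrac12\|a_0\|^2,\qquad \|v\|\ge(2\kappa)^{-h}\sum_{i=0}^h\|a_i\| .
\end{equation}
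This is clear for $h=0$. For $h\ge1$ write $v=\bZ a_0+Av'$. The induction hypothesis for $v'$ and the bound $\|v'\|\le\kappa\|Av'\|$ give $\sum_{i\ge1}\|a_i\|\le\frac12(2\kappa)^h\|Av'\|$. Hence
\[
 |(\bZ a_0)^*Av'|\le\theta\|a_0\|\sum_{i\ge1}\|a_i\|\le\tfrac12\|a_0\|\,\|Av'\| .
\]
It follows that $\|v\|^2\ge\frac12(\|a_0\|^2+\|Av'\|^2)\ge\frac14(\|a_0\|+\|Av'\|)^2$, which gives \eqref{eq:lower}.

Let $\bZ'$ consist of the auxiliary columns of $\bR_\tau$. Then
\[
 \bZ_{\tau+j}=\bZ+\sum_{i=1}^jA^i\bZ Y_i+\sum_{i=1}^jA^i\bZ'Y_i'
\]
for some $Y_i\in\C^{q\times q}$ and $Y_i'\in\C^{s\times q}$. As $js<q$, some unit vector $u$ is annihilated by all the $Y_i'$. Apply \eqref{eq:lower} to $v=\bZ_{\tau+j}u$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:table}]
Let $\tau=m$. Take $j=1$ for attainment at every iteration and $j=m$ for attainment at the restarts. Put $\theta=(2\kappa)^{-j}\le1/2$, and consider a strictly admissible curve that prescribes
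\[
 (1+\theta^2)I,\qquad I,\qquad \tfrac13I
\]
at the iterations $\tau-j$, $\tau$ and $\tau+j$.

By \eqref{eq:herm}, no Hermitian matrix attains this curve, whatever $s$ is. By Lemma~\ref{lem:cond}, a matrix with condition number at most $\kappa$, and in particular a unitary matrix, needs $js\ge q$. A normal matrix with $s=0$ is excluded by \eqref{eq:det} if $j=1$, and by Proposition~\ref{prop:VL} if $q=1$ and $j=m$.
\end{proof}

\section{Prescribing behavior with a normal matrix}\label{sec:normal}

We take the $p$ columns of $\bB$ to be polynomials of high degree in $A$ applied to a single vector. We then make block GMRES imitate a Euclidean algorithm on these polynomials, which removes the $p-1$ leading coefficients at each iteration. We first run this algorithm, then choose an inner product in which it is optimal at the restarts, and finally realize that inner product with a diagonal matrix.

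Let $m\ge1$ and $p\ge2$, and let $T$ be a positive multiple of $m$. Set
\[
 d_t=(T+1-t)(p-1)\quad(0\le t\le T+1),\qquad N=d_0+m .
\]
For $0\le t\le T$ define two sets of $p$ consecutive indices,
\[
 \cI_t=\{d_{t+1},\dots,d_t\},\qquad \cJ_t=\{d_{t+1}+1,\dots,d_t+1\}.
\]
We call $C\in\C^{(d_0+1)\times p}$, with rows $c_0,\dots,c_{d_0}$, \emph{regular} if $C[\cI_t]$ is nonsingular for $0\le t\le T$.

\begin{proposition}\label{prop:normal}
There are nonsingular diagonal matrices $A_\eps$ of order $(2N+1)^2$, depending only on $N$ and $\eps$, with the following property. Let $C$ range over a compact set of regular matrices. For all sufficiently small $\eps>0$ there is a block $\bB_\eps(C)$, continuous in $C$, such that the residuals for $(A_\eps,\bB_\eps(C))$ satisfy
\begin{equation}\label{eq:limit}
 G_t\longrightarrow\sum_{i=0}^{d_t}c_i^*c_i\qquad(0\le t\le T)
\end{equation}
as $\eps\to0$, uniformly in $C$.
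\end{proposition}

In the proof, all limits and $O$-terms refer to $\eps\to0$ and are uniform on the compact set. Every quantity is given by an explicit formula and is continuous in $C$. For $0<\eps<1$ we use the scales
\[
 \beta_\sigma=\eps^{(N+2)^{2N+1-\sigma}}\qquad(0\le\sigma\le2N+1),
\]
which satisfy $\beta_\sigma=\beta_{\sigma+1}^{N+2}$, and we put
\[
 w_0=0,\qquad w_i=\sqrt{\beta_{2i-1}\beta_{2i}}\quad(1\le i\le N),\qquad \delta_i=\frac{w_i}{w_{i+1}}\quad(0\le i<N).
\]
The sequences $\beta_\sigma$, $w_i$ and $\delta_i$ increase with their index, and
\begin{equation}\label{eq:delta}
 \delta_i\le\beta_{2i}/\beta_{2i+1}=\beta_{2i+1}^{N+1}\longrightarrow0 .
\end{equation}

\subsection{Building the residuals by a Euclidean algorithm}

We index the coordinates of $\C^{N+1}$ by $0,\dots,N$. The \emph{degree} of a vector or matrix is the index of its last nonzero row. Let $H$ be the weighted shift
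\[
 He_{i-1}=w_ie_i\quad(1\le i\le N),\qquad He_N=0 .
\]
A vector $\psi$, depending on $\eps$ and $C$, is a \emph{pivot of degree $r$} if it has degree $r$ and
\[
 \psi[r]=1,\qquad \psi[i]=O(\delta_i)\quad(i<r).
\]
Such a vector tends to $e_r$. If $r<N$, then $H\psi/w_{r+1}$ is a pivot of degree $r+1$, since $w_i/w_{r+1}\le\delta_i$ for $i\le r$.

Let $P_0\in\C^{(N+1)\times p}$ be $C$ with zero rows appended. For $0\le t<T$ define
\begin{equation}\label{eq:euclid}
 \Psi_t=HP_t\,P_t[\cI_t]^{-1}\diag(w_r^{-1})_{r\in\cJ_t},\qquad
 P_{t+1}=P_t-\Psi_t\,P_t[\cJ_t].
\end{equation}
For $t=\tau+j\le T$ with $1\le j\le m$, let $\cT_t=H\cK_j(H,P_\tau)$.

\begin{lemma}\label{lem:euclid}
For small $\eps$ the recursion \eqref{eq:euclid} is well defined, and the following hold.
\begin{enumerate}
\item $P_t$ has degree $d_t$, and $P_t[i]\to c_i$ for $i\le d_t$.
\item For $t=\tau+j$ as above, $P_t-P_\tau$ lies in $\cT_t$. This space has a basis of pivots $\psi^{(t)}_r$, one for each degree $r$ with $d_t<r\le d_t+jp$.
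\end{enumerate}
\end{lemma}

\begin{proof}
Assume (1) for some $t<T$. By regularity, $P_t[\cI_t]$ has a bounded inverse for small $\eps$. Since $(HP_t)[\cJ_t]=\diag(w_r)_{r\in\cJ_t}P_t[\cI_t]$, we have $\Psi_t[\cJ_t]=I$. The rows of $\Psi_t$ after $\cJ_t$ vanish, and a row with index $i\le d_{t+1}$ is $O(w_i/w_{d_{t+1}+1})=O(\delta_i)$. Thus the columns of $\Psi_t$ are pivots with the degrees in $\cJ_t$. The update \eqref{eq:euclid} annihilates the rows in $\cJ_t$ and changes the earlier rows by terms that tend to zero. This proves (1).

By induction on $i$, the matrices $\Psi_{\tau+i-1}$ and $P_{\tau+i}-P_\tau$ lie in $H\cK_i(H,P_\tau)$. The columns of $\Psi_\tau,\dots,\Psi_{t-1}$ therefore supply pivots in $\cT_t$ of all degrees $d_t+1,\dots,d_\tau+1$. Where a degree occurs twice, we keep the pivot from the earlier step. Applying $H$ up to $j-1$ times to the last column of $\Psi_\tau$, and rescaling, supplies the remaining degrees up to $d_\tau+j=d_t+jp\le N$. These $jp$ pivots are independent, and $\dim\cT_t\le jp$.
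\end{proof}

\subsection{Generating the inner product}

We now perturb the Euclidean inner product so that $P_t$ satisfies the GMRES orthogonality condition at the end of each cycle. The graded size of the perturbation is what will make it compatible with normality.

\begin{lemma}\label{lem:gamma}
There is a Hermitian matrix $\Gamma$ of order $N+1$ with
\begin{equation}\label{eq:graded}
 \Gamma_{ii}=1,\qquad \Gamma_{ik}=O(\delta_{\min(i,k)})\quad(i\ne k),
\end{equation}
such that $P_t^*\Gamma\psi=0$ for all $\psi\in\cT_t$ and $t=m,2m,\dots,T$.
\end{lemma}

\begin{proof}
Start with $\Gamma=I$. Take $t=T,T-m,\dots,m$ in this order and, for each $t$, take $r=d_t+1,\dots,d_t+mp$ in increasing order. At step $(t,r)$ compute
\[
 y=\Gamma\psi^{(t)}_r,\qquad \xi=(\xi_i)_{i\in\cI_t}=-P_t[\cI_t]^{-*}P_t^*y .
\]
Then add $\xi_i$ to $\Gamma_{ir}$ and $\overline{\xi_i}$ to $\Gamma_{ri}$, for each $i\in\cI_t$. This changes $y[\cI_t]$ by $\xi$ and changes no other entry of $y$ with index at most $d_t$. After the step we therefore have
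\begin{equation}\label{eq:condition}
 P_t^*\Gamma\psi^{(t)}_r=0 .
\end{equation}

\emph{The step preserves \eqref{eq:graded}.} For $i\le d_t$, monotonicity of the $\delta_i$ gives
\[
 y[i]=\psi^{(t)}_r[i]+\sum_{k\ne i}\Gamma_{ik}\psi^{(t)}_r[k]=O(\delta_i).
\]
Since
\[
 \xi=-y[\cI_t]-P_t[\cI_t]^{-*}\sum_{k<d_{t+1}}P_t[k]^*\,y[k],
\]
we obtain $\xi_i=O(\delta_i)$ for each $i\in\cI_t$.

\emph{The step preserves the earlier conditions.} Condition \eqref{eq:condition} for an earlier step $(t',r')$ involves only the entries $\Gamma_{ik}$ with $i\le d_{t'}$ and $k\le r'$. The modified entries in row $r$ are not among these, because $r>d_t\ge d_{t'}$. The modified entries in column $r$ are not among them if $t'=t$, because then $r>r'$. Nor are they if $t'\ge t+2$, because their row indices are at least $d_{t+1}>d_{t'}$. This settles the case $m\ge2$.

There remains $m=1$ and $t'=t+1$. Here $r'\le d_{t+1}+p=d_t+1$, so the only entry in question has row index $d_{t+1}$ and column index $r=d_t+1$. We show that its correction is zero. Let $x_k$ be the first column of $P_k[\cI_k]^{-1}$. Then $P_k[\cJ_k]x_k=0$, and hence $P_{k+1}x_k=P_kx_k$ for $k<T$. The pivot $\psi^{(t)}_r$ is the first column of $\Psi_{t-1}$. It is a multiple of $HP_{t-1}x_{t-1}=HP_tx_{t-1}$, so it belongs to $\cT_{t+1}$. The conditions already imposed for $t+1$ now give
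\[
 \xi_{d_{t+1}}=-(P_tx_t)^*\Gamma\psi^{(t)}_r=-(P_{t+1}x_t)^*\Gamma\psi^{(t)}_r=0 .\qedhere
\]
\end{proof}

\subsection{Generating the normal matrix}

The next lemma solves a truncated complex moment problem. It is in the spirit of Boas's observation that sufficiently rapidly growing sequences are moment sequences \cite{Boas}. Let $\omega$ be a primitive $(2N+1)$st root of unity, and set
\[
 \rho_\nu=\sqrt{\beta_\nu\beta_{\nu+1}},\qquad
 A_\eps=\diag(\rho_\nu\omega^a)_{0\le\nu,a\le2N}.
\]
The eigenvalues thus lie on $2N+1$ concentric circles.

\begin{lemma}\label{lem:moment}
Let the Hermitian matrix $\Gamma$ satisfy \eqref{eq:graded}. For small $\eps$ there is a matrix $V$, continuous in $\Gamma$, such that $V^*V=\Gamma$ and $A_\eps Vx=VHx$ for all $x$ of degree less than $N$.
\end{lemma}

\begin{proof}
Put $b_0=1$ and $b_\sigma=\beta_1\cdots\beta_\sigma$, and define the real matrix
\[
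 K_{\sigma\nu}=b_\nu\rho_\nu^{\sigma-\nu}/b_\sigma\qquad(0\le\sigma,\nu\le2N).
\]
Its diagonal entries are $1$. The other entries are $\prod_{k=\nu+1}^{\sigma}(\rho_\nu/\beta_k)$ for $\sigma>\nu$ and $\prod_{k=\sigma+1}^{\nu}(\beta_k/\rho_\nu)$ for $\sigma<\nu$. Each factor is at most $\sqrt{\beta_\nu/\beta_{\nu+1}}$, so $K\to I$.

Define vectors $g^{(h)}\in\C^{2N+1}$ for $|h|\le N$ as follows. All entries of $g^{(0)}$ are $1$. For $i\ne k$ in $\{0,\dots,N\}$ let
\[
 g^{(k-i)}_{i+k}=\Gamma_{ik}\sqrt{b_{2i}b_{2k}}\,/\,b_{i+k},
\]
and let all remaining entries be zero. Then $g^{(-h)}=\overline{g^{(h)}}$. For $i<k$ we have $b_{2k}\le b_{2i}$ and $b_{i+k}\ge b_{2i}\beta_{2i+1}^N$. By \eqref{eq:delta} and \eqref{eq:graded}, the displayed entry is $O(\beta_{2i+1})$. Thus $g^{(h)}\to0$ for $h\ne0$.

Let $x^{(h)}=K^{-1}g^{(h)}$ and
\[
 \mu_{\nu a}=\frac{b_\nu\rho_\nu^{-\nu}}{2N+1}\sum_{|h|\le N}x^{(h)}_\nu\omega^{-ha}.
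\]
The sum is real and tends to $1$, so all $\mu_{\nu a}$ are positive for small $\eps$. Define the entry of $V$ in row $(\nu,a)$ and column $i\in\{0,\dots,N\}$ to be
\[
 \sqrt{\mu_{\nu a}/b_{2i}}\;(\rho_\nu\omega^a)^i .
\]
Since $w_i=\sqrt{b_{2i}/b_{2i-2}}$, we have $A_\eps Ve_{i-1}=w_iVe_i$. In $(V^*V)_{ik}$, summation over $a$ selects the term $h=k-i$, and so
\[
 \sqrt{b_{2i}b_{2k}}\,(V^*V)_{ik}
 =\sum_\nu b_\nu\rho_\nu^{i+k-\nu}x^{(k-i)}_\nu
 =b_{i+k}\,g^{(k-i)}_{i+k}
 =\sqrt{b_{2i}b_{2k}}\,\Gamma_{ik}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:normal}]
Take $\Gamma$ from Lemma~\ref{lem:gamma} and $V$ from Lemma~\ref{lem:moment}, and put $\bB_\eps(C)=VP_0$. Suppose that $\bR_\tau=VP_\tau$ for some $\tau<T$, and let $t=\tau+j$ with $1\le j\le m$.

The matrices $H^iP_\tau$ with $i<m$ have degree less than $N$, so $\cS_t=V\cT_t$. By Lemma~\ref{lem:euclid}, $VP_t-\bR_\tau$ lies in $\cS_t$, and therefore $\bR_t=(I-\Pi_t)VP_t$. For $j=m$, Lemma~\ref{lem:gamma} says that $VP_t\perp\cS_t$. Hence $\bR_{\tau+m}=VP_{\tau+m}$, which continues the induction over the cycles.

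For any $j$, let $\Xi$ have the pivots $\psi^{(t)}_r$ as its columns. Then
\[
 G_t=P_t^*\Gamma P_t-P_t^*\Gamma\Xi\,(\Xi^*\Gamma\Xi)^{-1}\Xi^*\Gamma P_t .
\]
Here $\Gamma\to I$, and the columns of $\Xi$ tend to distinct unit vectors $e_r$ with $r>d_t$. The second term thus tends to zero, and Lemma~\ref{lem:euclid}(1) gives \eqref{eq:limit}. For $t=0$ we have $G_0=P_0^*\Gamma P_0$, with the same conclusion.
\end{proof}

\subsection{Attaining the prescribed curve}

In the limit \eqref{eq:limit}, one cycle removes $m(p-1)$ rows of $C$. A positive definite decrease requires $p$ rows, and $m(p-1)\ge p$ holds precisely when $m,p\ge2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $L\ge1$. Let $T=Lm$. We take rows $0,\dots,p-1$ of $C$ to be $Q_0M_L^{1/2}$. For $1\le k\le L$, we take the rows with $d_{km}<i\le d_{(k-1)m}$ to be
\[
 Q_k(M_{k-1}-M_k)^{1/2}.
\]
Here $Q_0\in\C^{p\times p}$ and $Q_k\in\C^{m(p-1)\times p}$. If all the $Q_k$ have orthonormal columns, then the limit in \eqref{eq:limit} at $t=km$ is $M_k$.

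Such $Q_k$ can be chosen to make $C$ regular. Indeed, $\prod_t\det C[\cI_t]$ is a polynomial in the entries of the $Q_k$. It is not the zero polynomial, because unrestricted $Q_k$ give an arbitrary $C$. Regard each $Q_k$ as the first $p$ columns of a square matrix, which is possible since $m(p-1)\ge p$. The unitary group is Zariski dense in the complex square matrices, so the polynomial is nonzero for some choice of unitary matrices.

Fix these $Q_k$ and let the curve vary in a small closed ball about the given one. Then $C$ varies continuously and stays regular. For small $\eps$, let $f_\eps$ send a curve in the ball to the tuple $(G_0,G_m,\dots,G_{Lm})$ for the pair $(A_\eps,\bB_\eps(C))$. By Proposition~\ref{prop:normal}, $f_\eps$ tends uniformly to the identity. In particular $G_T\succ0$ for small $\eps$. By Remark~\ref{rem:breakdown}, there is then no breakdown and $f_\eps$ is continuous.

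Lemma~\ref{lem:brouwer} shows that, for all sufficiently small $\eps$, the matrix $A_\eps$ attains every curve in the ball of half the radius. A compact set of curves is covered by finitely many such balls, so one $\eps$ serves for all of it.
\end{proof}

\begin{corollary}\label{cor:oneaux}
For all $m,q\ge1$, every strictly admissible $q$-curve is attained at every iteration by a normal matrix with one auxiliary column.
\end{corollary}

\begin{proof}
Extend the curve so that its last index is a positive multiple $T$ of $m$, and put $M_{T+1}=0$. Let $p=q+1$. In the first $q$ columns of $C$, let row $0$ be zero, and let the $q$ rows with $d_{t+1}<i\le d_t$ be $(M_t-M_{t+1})^{1/2}$, for $0\le t\le T$. The leading $q\times q$ block of the limit in \eqref{eq:limit} is then $M_t$.

Each $\det C[\cI_t]$ is a linear form in the last column of $C$. It is nonzero, because the entry in row $d_{t+1}$ has coefficient $\pm\det\bigl((M_t-M_{t+1})^{1/2}\bigr)$. Fix a last column on which none of these forms vanishes. Then $C$ is regular for all nearby curves. We conclude with Lemma~\ref{lem:brouwer} as before, now applied to the leading blocks of $G_0,\dots,G_T$.
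\end{proof}

\begin{remark}[The order of the matrix]
For a single curve in Theorem~\ref{thm:main}, the order can be made linear in $L$. Let $D$ be diagonal and nonnegative. It commutes with $A_\eps$, so the right-hand side $D^{1/2}\bB$ attains the same curve provided that
\[
 \bR_{km}^*DA_\eps^j\bR_{(k-1)m}=0\quad(1\le j\le m,\ 1\le k\le L),\qquad
 \bR_{km}^*D\bR_{km}=M_k\quad(0\le k\le L).
\]
These are $((2m+1)L+1)p^2$ real linear equations, and $D=I$ solves them. By Carath\'eodory's theorem for cones, some nonnegative solution has at most that many nonzero entries. The other coordinates can be deleted.
\end{remark}

\section{Prescribing behavior with a unitary matrix}\label{sec:unitary}

The matrices $A_\eps$ are extremely ill conditioned. By Lemma~\ref{lem:cond}, no construction for Theorem~\ref{thm:main} can have a condition number bounded independently of the curve. With enough auxiliary columns, however, the matrix can be unitary. The idea is to remove a chosen $s$-dimensional part of the residual almost completely at each iteration. Its small remainder supplies the search directions for the next iteration.

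The recurrence \eqref{eq:rotation} below is a form of the block Schur parametrization of unitary matrices (see, e.g., \cite{RV}). The point is to choose its parameters so that restarting loses almost nothing.

Let $q,s,T\ge1$ and $p=q+s$. The data are a $q\times q$ matrix $\widetilde M_T\succ0$ and arbitrary matrices $D_1,\dots,D_T\in\C^{s\times q}$. Put
\[
 \widetilde M_t=\widetilde M_T+\sum_{i>t}D_i^*D_i .
\]

\begin{proposition}\label{prop:unitary}
For $0<\eps<1$ there are a unitary matrix $A$ of order $(T+1)p$ and a block $\bB$, both continuous in the data, with the following property. For every cycle length $m$ we have $G_T\succ0$, and for $0\le t\le T$ the leading $q\times q$ block of $G_t$ tends to $\widetilde M_t$ as $\eps\to0$, uniformly on compact sets of data.
\end{proposition}

\begin{proof}
Let $F_t=\widetilde M_t^{1/2}$. Since $F_{t-1}^2=F_t^2+D_t^*D_t$, there is a unitary $\Omega_t\in\C^{p\times p}$ with
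\begin{equation}\label{eq:omega}
 \Omega_t\begin{bmatrix}F_{t-1}\\0\end{bmatrix}=\begin{bmatrix}F_t\\D_t\end{bmatrix}.
\end{equation}
To make it continuous in the data, we obtain its last $s$ columns by applying Gram--Schmidt to $\left[\begin{smallmatrix}-F_t^{-1}D_t^*\\ I\end{smallmatrix}\right]$. Let
\[
 \eta_T=\eps,\qquad \eta_{t-1}=\eta_t^2/4,\qquad \gamma_t=\sqrt{1-\eta_t^2},\qquad \Theta_t=\diag(I_q,-\eta_tI_s).
\]

\emph{The system.} Partition the identity of order $(T+1)p$ as $[\bE_0,\bV_0,\dots,\bE_T,\bV_T]$, where $\bE_t$ has $q$ columns and $\bV_t$ has $s$ columns. Start from $\bW_0=[\bE_0,\bV_0]$. For $t=1,\dots,T$, split $\bW_{t-1}\Omega_t^*=[\bY_t,\bZ_t]$ into $q$ and $s$ columns, and set
\begin{equation}\label{eq:rotation}
 \bQ_t=\gamma_t\bZ_t+\eta_t\bV_t,\qquad \bU_t=-\eta_t\bZ_t+\gamma_t\bV_t,\qquad \bW_t=[\bY_t,\bU_t].
\end{equation}
By induction, the columns of $[\bQ_1,\dots,\bQ_t,\bW_t]$ form an orthonormal basis of $\range[\bE_0,\bV_0,\bV_1,\dots,\bV_t]$. Therefore
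\[
 A[\bE_{t-1},\bV_{t-1}]=[\bE_t,\bQ_t]\quad(1\le t\le T),\qquad A[\bE_T,\bV_T]=\bW_T
\]
defines a unitary matrix. We take $\bB=[\bE_0F_0,\bV_0]$.

\emph{The form of the residuals.} Let
\[
 \cL_t=\range[\bE_0,\bV_0,\dots,\bE_t,\bV_t],\qquad \cF_t=\range[\bE_1,\bQ_1,\dots,\bE_t,\bQ_t].
\]
Then $A\cL_{t-1}=\cF_t$, and $\cL_t$ is the orthogonal sum of $\cF_t$ and $\range\bW_t$. By induction, $\cS_t\subset\cF_t$ and $\bR_t$ lies in $\cL_t$.

Put $\Phi_t=\bW_t^*\bR_t$. Both $\bR_t-\bR_{t-1}$ and $\bR_{t-1}-\bW_{t-1}\Phi_{t-1}$ lie in $\cF_t$, so
\[
 \Phi_t=\bW_t^*\bW_{t-1}\Phi_{t-1}=\Theta_t\Omega_t\Phi_{t-1},\qquad \Phi_0=\diag(F_0,I).
\]
Thus $\Phi_t$ is nonsingular, and
\begin{equation}\label{eq:form}
 \bR_t=(\bW_t+\bN_t)\Phi_t,\qquad G_t=\Phi_t^*(I+\bN_t^*\bN_t)\Phi_t\succ0,
\end{equation}
with $\bN_t$ in $\cF_t$. By \eqref{eq:omega} and induction, the first $q$ columns of $\Phi_t$ differ from $\left[\begin{smallmatrix}F_t\\0\end{smallmatrix}\right]$ by at most $\sum_{i\le t}\eta_i\|D_i\|$ in norm. It therefore suffices to prove that $\|\bN_t\|\le\eta_t$.

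\emph{The loss due to restarting.} We have $\bN_0=0$. Assume that $\|\bN_{t-1}\|\le\eta_{t-1}$, and let $\widetilde\bV$ consist of the last $s$ columns of $\bW_{t-1}+\bN_{t-1}$. Then
\[
 \|\widetilde\bV-\bV_{t-1}\|\le3\eta_{t-1}.
\]
This follows from \eqref{eq:rotation} for $t\ge2$, and the difference is zero for $t=1$. As $\widetilde\bV$ lies in $\range\bR_{t-1}$, the block $A\widetilde\bV$ lies in $\cS_t$. Hence the candidate residual
\[
 \widetilde\bR=\bR_{t-1}-[0,\gamma_tA\widetilde\bV]\,\Omega_t\Phi_{t-1}
\]
satisfies $\bR_t=(I-\Pi_t)\widetilde\bR$, and so $G_t\preceq\widetilde\bR^*\widetilde\bR$.

From $\bZ_t-\gamma_tA\bV_{t-1}=-\eta_t\bU_t$ we get $\widetilde\bR=(\bW_t+\widetilde\bN)\Phi_t$, where
\[
 \widetilde\bN=\Bigl(\bN_{t-1}\Omega_t^*-[0,\gamma_tA(\widetilde\bV-\bV_{t-1})]\Bigr)\Theta_t^{-1}
\]
lies in $\cF_t$. Comparison with \eqref{eq:form} gives $\bN_t^*\bN_t\preceq\widetilde\bN^*\widetilde\bN$. Therefore
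\[
 \|\bN_t\|\le\|\widetilde\bN\|\le4\eta_{t-1}/\eta_t=\eta_t .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:table}]
For normal matrices, use Theorem~\ref{thm:main} and Corollary~\ref{cor:oneaux}. The corollary also gives attainment at the restarts, since linear interpolation of a strictly admissible curve is strictly admissible.

For unitary matrices, assume $L\ge1$ and put $\widetilde M_T=M_L$. For attainment at every iteration, take $s=q$, $T=L$ and $D_t=(M_{t-1}-M_t)^{1/2}$. Then $\widetilde M_t=M_t$.

For attainment at the restarts, take $s=\lceil q/m\rceil$ and $T=Lm$. Append zero rows to $(M_{k-1}-M_k)^{1/2}$ until it has $ms$ rows, and cut it into the $m$ blocks $D_{(k-1)m+1},\dots,D_{km}$. Then $\widetilde M_{km}=M_k$.

In both cases the data depend continuously on the curve. By Proposition~\ref{prop:unitary} and Remark~\ref{rem:breakdown}, the map from prescribed to realized curves is continuous on a small closed ball about the given curve, and it tends uniformly to the identity there. Lemma~\ref{lem:brouwer} gives exact attainment. Unitary matrices have condition number $1$, so the third row of the table follows as well.
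\end{proof}

\section{Conclusions and future work}\label{sec:conclusions}

The sublinear cycle-convergence of restarted GMRES for normal matrices does not extend to blocks. For $m,p\ge2$, normal matrices attain every strictly admissible curve at the restarts. The restrictions that do persist come from the mirroring relation \eqref{eq:orth}. Theorem~\ref{thm:table} gives the exact number of auxiliary right-hand sides that overcome them for normal and unitary matrices, and shows that none do for Hermitian matrices.

Our constructions concern finitely many cycles and operate very close to block Arnoldi breakdown. They show what cannot be deduced from normality alone, and they make no claim about typical behavior or finite precision arithmetic.

Two questions remain open. The spectrum of $A_\eps$ surrounds the origin, and we do not know whether Theorem~\ref{thm:main} holds for normal matrices with spectrum in the open right half-plane. We also have no description of the curves that normal matrices attain at every iteration without auxiliary columns, for which \eqref{eq:det} is a necessary condition.

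\end{document}
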